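# Redispatch Count Problem and Worst-Case Bounds for Lossless Power Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power grid can be moved between two operating points by step redispatches, each applied after the previous transient has settled. This letter asks how many steps are needed when the intermediate points are chosen optimally. We use the lossless structure-preserving model, with line angles limited to $\lambda<\pi/2$ at operating points and to $\Theta\in[\pi/2,\pi-\lambda)$ during transients. For grids with at most $M$ lines of comparable strength, the worst-case count has order $M^{1/2}$. If there are also at most $n$ buses and the generators are strongly damped, it has order $\min\{M^{1/2},n^{2/3}\}$. For $\lambda<\pi/6$, both laws hold even without a transient limit. Radial grids of identical components can need order $\sqrt n/\log n$ steps. With arbitrary line strengths, the worst case is linear in $n$ under strong damping, but at least exponential without it when $\lambda\le\pi/4$. The lower bounds apply to the nonlinear dynamics and to every choice of intermediate points.

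## I. Introduction

Changes in renewable generation and in large loads often require a grid to move to a distant operating point. One abrupt redispatch may destroy synchronism even when the old and new points are both stable. Dividing the change into small steps removes this danger, but each step costs a control action and a settling period. The number of steps is therefore a basic measure of how hard a grid is to steer.

Vu, Nguyen, Megretski, Slotine and Turitsyn [1] introduced the *inverse stability region* of a state: the set of equilibrium points (EPs) to which the grid converges from that state. They estimated it by an energy argument, and chained the estimates along a line segment to reach a desired EP in finitely many steps. The related scheme in [2] bounds the number of steps in terms of an unspecified small step size. Chertkov [3] recently computed the exact energy threshold for keeping one step within line angles of $\pi/2$. Transitions under steady-state constraints are studied in [4], [5]. These works supply sufficient conditions and algorithms. We know of no earlier lower bound on the number of steps that the dynamics itself requires.

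In this letter, we pose the *redispatch count problem*: find the shortest chain of EPs in which each lies in the true inverse stability region of its predecessor. A lower bound must exclude every detour, including detours that load some lines in order to alter the transient response. We give a new inner estimate and an outer estimate of the region, and we treat three classes of grids. Unless stated otherwise, transients must respect the angle limit of Section II.

- **Comparable lines:** The worst case has order $M^{1/2}$, and order $\min\{M^{1/2},n^{2/3}\}$ under strong damping. This is our main result, Theorem 3. The energy test cannot give the exponent $2/3$, even with its exact threshold.

- **Radial grids of identical components:** Trees of maximum degree three can need order $\sqrt n/\log n$ steps.

- **Unequal lines:** Under strong damping the worst case is linear in $n$. Without it, and with operating angles limited to at most $45^\circ$, changing the angle of a single line can take exponentially many steps.

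## II. Redispatch count problem of power systems

The grid is a connected simple graph with $n$ buses and $M$ lines. Its dynamics follows the structure-preserving model [6]:
$$
m_k\ddot\delta_k+d_k\dot\delta_k+\sum_j a_{kj}\sin\delta_{kj}=P_k .\tag{1}
$$
Here $d_k>0$, while $m_k>0$ at generators and $m_k=0$ at loads. For any vector $x$, we write $x_{kj}=x_k-x_j$ and $\operatorname{osc}x=\max_k x_k-\min_k x_k$. The line couplings $a_{kj}>0$ have minimum $\underline a$ and maximum $\bar a$, and $\rho=\bar a/\underline a$. Angles are real numbers, defined up to a common shift. Thus a net slip of $2\pi$ on a line counts as a failure, as in [1].

We call the grid *strongly damped* if
$$
d_k^2\ge 4m_k\sum_j a_{kj}\qquad\text{for all }k.\tag{2}
$$
This includes every network without inertia, such as the first-order Kuramoto model.

Fix $\lambda\in(0,\pi/2)$ and $\Theta\in[\pi/2,\pi-\lambda)$. Let $\Lambda$ be the set of angle vectors with $|\beta_{kj}|\le\lambda$ on every line. Each $\beta\in\Lambda$ is an EP for the injections $P_k(\beta)=\sum_j a_{kj}\sin\beta_{kj}$. As in [1], all injections may be redispatched.

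For $\alpha,\beta\in\Lambda$, the *step* from $\alpha$ to $\beta$ is the solution of (1) with $P=P(\beta)$, initial angles $\alpha$, and generators initially at rest. It *converges* if $\delta_{kj}\to\beta_{kj}$ and $\dot\delta\to0$. Let $\mathcal A_\theta(\alpha)$ be the set of $\beta\in\Lambda$ for which the step converges and $|\delta_{kj}(t)|\le\theta$ on every line at all times. Then $\mathcal A_\infty(\alpha)$ is the exact inverse stability region within $\Lambda$, and the estimate of [1] lies in $\mathcal A_{\pi/2}(\alpha)$.

- **Redispatch Count Problem:** *Given $\alpha,\beta\in\Lambda$, find the least $N=N_\theta(\alpha,\beta)$ for which there are EPs $\alpha=\beta^0,\beta^1,\dots,\beta^N=\beta$ with $\beta^i\in\mathcal A_\theta(\beta^{i-1})$ for $1\le i\le N$.*

Clearly $N_\infty\le N_\Theta\le N_{\pi/2}$. We bound $N_{\pi/2}$ from above, and $N_\Theta$ or $N_\infty$ from below. The positive constants $c$ and $C$ depend only on $\lambda$ and $\Theta$.

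## III. Energy function and two-sided estimates

### A. Energy function of a step

The deviation $x=\delta-\beta$ satisfies
$$
m_k\ddot x_k+d_k\dot x_k=-\sum_j a_{kj}f_{kj}(x_{kj}),\qquad f_{kj}(y)=\sin(\beta_{kj}+y)-\sin\beta_{kj}.\tag{3}
$$
Note that $|f_{kj}(y)|\le\min\{2,|y|\}$. The product formula for a difference of sines gives
$$
\frac{\sin\psi}{\psi}\le\frac{\sin\xi-\sin\xi'}{\xi-\xi'}\le1\qquad\text{if }|\xi|+|\xi'|\le\psi<\pi .\tag{4}
$$
Put
$$
g=\frac{\sin(\Theta+\lambda)}{\Theta+\lambda},\qquad \mu=\frac\pi2-\lambda .
$$
By (4), $g\le f_{kj}(y)/y\le1$ whenever $|\beta_{kj}+y|\le\Theta$.

Define
$$
Q(x)=\sum_{\text{lines}}a_{kj}x_{kj}^2,\qquad K=\frac12\sum_k m_k\dot x_k^2,\qquad E=K+\sum_{\text{lines}}a_{kj}\int_0^{x_{kj}}f_{kj}(y)\,dy .
$$
Then $\dot E=-\sum_k d_k\dot x_k^2$. While all line angles are at most $\Theta$ in magnitude,
$$
K+\tfrac g2Q\le E\le K+\tfrac12Q.\tag{5}
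$$

### B. Inner estimate of the inverse stability region

An energy test admits steps with small $Q$. Under strong damping, one may add any displacement of small oscillation, however large its energy.

**Theorem 1.** *Let $\alpha,\beta\in\Lambda$ and $\alpha-\beta=h+r$, where*
$$
\operatorname{osc}h+\sqrt{Q(r)/(g\underline a)}<\mu .\tag{6}
$$
*If $h=0$, or if the grid is strongly damped, then $\beta\in\mathcal A_{\pi/2}(\alpha)$.*

*Proof:* See Appendix A. $\square$

**Remark 1.** The case $h=0$ is the certificate of [1], up to constants. Order preservation for overdamped second-order networks is known [7], as is contraction of the angle spread in first-order models [8]. We use such a comparison against a second, moving trajectory, which is itself controlled by energy.

The gain can be of order $n$. Take a strongly damped complete graph with one pendant bus and unit couplings, and shift half of the buses by $\lambda$. Theorem 1 does this in a bounded number of steps. The pendant line, however, can reach $\pm\pi/2$ with energy at most $\pi^2/8$. So every step passing the exact energy test of [1], [3] has $\sqrt Q\le\pi/(2\sqrt g)$. The whole displacement has $\sqrt Q\ge cn$, so that test needs order $n$ steps along any route.

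### C. Outer estimate of the inverse stability region

A converging step has a limited duration, so it can carry only a limited amount of energy across a cut. Let $\tau$ be any number such that
$$
m_k\le\tau d_k\ \text{ for all }k,\qquad \sum_k d_k\xi_k^2\le\tau Q(\xi)\ \text{ whenever }\sum_k d_k\xi_k=0 .\tag{7}
$$
For a nonempty proper set $S$ of buses, let $a_S$ be the total coupling of the lines leaving $S$.

**Theorem 2.** *Let $\beta\in\mathcal A_\Theta(\alpha)$, shifted so that $\sum_k d_k(\alpha_k-\beta_k)=0$. Then, for every such $S$,*
$$
\Big|\sum_{k\in S}d_k(\alpha_k-\beta_k)\Big|\le\frac{4\tau a_S}{g^2}\Big(2+\log^+\frac{Q(\alpha-\beta)}{g\,a_S}\Big).\tag{8}
$$

*Proof:* See Appendix B. $\square$

## IV. Applications to the redispatch count

### A. Comparable lines

Our lower bound uses the following *corridor grid*, with parameters $\ell\ge2$, $s\ge1$ and $a>0$.

- The corridor has layers $L_0=\{p\},L_1,\dots,L_{\ell-1},L_\ell=\{u\}$. Each inner layer has $s$ buses.
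- Any two buses in consecutive layers are joined by a line of coupling $a$.
- One further bus $q$ is joined to $u$ by a tie line of coupling $1$.
- Buses $p$ and $q$ are generators of inertia $1$. All others are loads.

With couplings read as conductances, the effective resistance between $p$ and $u$ is
$$
R=\frac1a\Big(\frac2s+\frac{\ell-2}{s^2}\Big).
$$
If $R$ is small and the generators are slow, the corridor takes its new shape before they move. The tie must then absorb the whole change in the angle between them.

**Lemma 1.** *There is $R_0>0$, depending only on $\lambda$ and $\Theta$, with the following property. If $R\le R_0$, the dampings can be chosen so that (2) holds and*
$$
|\alpha_{pq}-\beta_{pq}|\le2\pi\qquad\text{for all }\alpha\in\Lambda,\ \beta\in\mathcal A_\Theta(\alpha).
$$
*If $\lambda<\pi/6$, this holds for all $\beta\in\mathcal A_\infty(\alpha)$.*

*Proof:* See Appendix C. $\square$

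We can now state the main result.

**Theorem 3.** *Let $n\ge2$ and $M\ge1$.*

*(i) In every grid with at most $n$ buses and at most $M$ lines, $N_{\pi/2}(\alpha,\beta)\le C\sqrt{\rho M}$ for all $\alpha,\beta\in\Lambda$. If the grid is strongly damped, then*
$$
N_{\pi/2}(\alpha,\beta)\le C\sqrt\rho\,\min\{M^{1/2},n^{2/3}\}.
$$
*Equal steps along the segment from $\alpha$ to $\beta$ achieve both bounds.*

*(ii) Some strongly damped grid with at most $n$ buses and at most $M$ lines, all of coupling $1$, has EPs $\alpha,\beta\in\Lambda$ with*
$$
N_\Theta(\alpha,\beta)\ge c\,\min\{M^{1/2},n^{2/3}\}.
$$
*If $\lambda<\pi/6$, the same bound holds for $N_\infty$.*

*Proof:* (i) Put $z=(\alpha-\beta)/(2\lambda)$, shifted so that $\min_k z_k=0$. Then $|z_{kj}|\le1$ on lines. The segment lies in $\Lambda$, and each of $N$ equal steps has displacement $(2\lambda/N)z$. By Theorem 1, a decomposition $z=h+r$ permits any
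$$
N>\frac{2\lambda}{\mu}\Big(\operatorname{osc}h+\sqrt{Q(r)/(g\underline a)}\Big),\tag{9}
$$
provided $h=0$ or (2) holds. Taking $h=0$ gives the first bound, since $Q(z)\le\bar aM$.

For the second bound, place bus $k$ on level $\lfloor z_k\rfloor$. Lines join equal or consecutive levels. Let $n_i$ count the buses on level $i$, and let $e_i$ count the lines between levels $i$ and $i+1$. The graph is simple, so
$$
\sum_{i\ge0}\sqrt{e_i}\le\sum_{i\ge0}\frac{n_i+n_{i+1}}2\le n .
$$
Call $i$ *thick* if $e_i>n^{2/3}$, and *thin* otherwise. There are at most $n^{2/3}$ thick indices, and $\sum_{\text{thin}}e_i\le n^{1/3}\cdot n$.

Let $r_k$ be the number of thin indices $i$ with $0\le i<\lfloor z_k\rfloor$, and put $h=z-r$. Then $Q(r)\le\bar a\,n^{4/3}$ and $0\le h_k\le1+n^{2/3}$. Now apply (9).

(ii) Take the corridor grid with $a=1$ and $s=\lceil s_0\sqrt\ell\,\rceil$, where $2/s_0+1/s_0^2\le R_0$. It has at most $C\ell^{3/2}$ buses and at most $C\ell^2$ lines. Let $\alpha=0$ and $\beta_k=\lambda\operatorname{dist}(k,q)$. By Lemma 1, every chain from $\alpha$ to $\beta$ has at least
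$$
\lambda(\ell+1)/(2\pi)\tag{10}
$$
steps. Choose the largest $\ell$ allowed by $n$ and $M$. If no $\ell\ge2$ is allowed, then $\min\{M^{1/2},n^{2/3}\}$ is bounded, and two distinct EPs of a two-bus grid suffice. $\square$

**Remark 2.** Taking $n=M+1$ shows that the worst case over grids with at most $M$ lines and bounded $\rho$ has order $M^{1/2}$, with no damping assumption. In that class, no better certificate or route improves on straight-line stepping by more than a constant factor in the worst case. The level counting in (i) is adapted from the unit-capacity maximum-flow analysis of Even and Tarjan [9], where the same two exponents occur.

### B. Radial grids of identical components

The corridor grid has widely different dampings and large degrees. Up to a logarithm, neither feature is needed for square-root growth.

**Theorem 4.** *For infinitely many $n$, there are a tree with $n$ buses, maximum degree three and $a_{kj}=d_k=1$, and EPs $\alpha,\beta\in\Lambda$, such that*
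$$
N_\Theta(\alpha,\beta)\ge c\sqrt n/\log n
$$
*for every choice of inertias $m_k\in[0,n]$.*

*Proof:* Take a complete binary tree with $\ell=2^b\ge2$ leaves and root $o$. Attach a path of $\ell$ further buses to each leaf, so that $n=\ell^2+2\ell-1$.

Give weight $w_e=2^i$ to a line at depth $i\in\{1,\dots,b\}$ of the binary tree, and weight $\ell$ to every other line. Along any path from $o$, we have $\sum 1/w_e\le2$. At most $n/w_e$ buses lie beyond line $e$. The Cauchy–Schwarz inequality therefore gives $\sum_k(\xi_k-\xi_o)^2\le2nQ(\xi)$. Hence (7) holds with $\tau=2n$.

Let $S$ be one of the two branches at $o$, so $a_S=1$. Shift every EP to have mean zero. Every step has $Q\le4\lambda^2n$, so by (8) it changes the sum of the angles in $S$ by at most $Cn\log n$.

Take $\alpha=0$, and take $\beta_k=\lambda\operatorname{dist}(k,o)$ on $S$ and $\beta_k=-\lambda\operatorname{dist}(k,o)$ elsewhere. The required total change is at least $\lambda\ell^3/4\ge cn^{3/2}$. $\square$

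### C. Unequal lines

When $\rho$ is unrestricted, damping has a much larger effect.

**Theorem 5.** *(i) In every strongly damped grid, for all $\alpha,\beta\in\Lambda$,*
$$
N_{\pi/2}(\alpha,\beta)\le1+\operatorname{osc}(\alpha-\beta)/\mu\le Cn .
$$
*For each $n\ge4$, some strongly damped path of $n$ buses has EPs with $N_\Theta\ge\lambda(n-1)/(2\pi)$. If $\lambda<\pi/6$, this also holds for $N_\infty$.*

*(ii) Let $\lambda\le\pi/4$. For every large $n$, there are a tree with at most $n$ buses and maximum degree three, not strongly damped, and EPs $\alpha,\beta\in\Lambda$ differing in one line angle, such that*
$$
N_\Theta(\alpha,\beta)\ge2^{cn}.
$$

*Proof:* The upper bound in (i) follows from Theorem 1 with $r=0$. The lower bound is (10) for the corridor grid with $s=1$, $\ell=n-2$ and $a=\ell/R_0$. For (ii), see Appendix D. $\square$

**Remark 3.** The pair in (ii) has $\operatorname{osc}(\alpha-\beta)=\lambda$. If the generator dampings of that grid are raised to satisfy (2), two steps suffice. The mechanism in (ii) is amplification along a cascade, familiar as string instability [10]. The proof shows that neither the choice of intermediate EPs nor the nonlinearity can remove it.

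## V. Conclusions

Chaining inverse stability regions gives a measure of distance between operating points. We determined its worst-case order for comparable lines, with and without strong damping, and for strongly damped grids with arbitrary lines. We also showed that it can be exponential when both restrictions are dropped.

These are worst-case statements. Except in Theorem 4, the examples have widely separated parameters, and the constant in Theorem 5(ii) is very small. The lower bounds concern steps taken from rest, so they do not cover ramps or switching during a transient. We have not determined whether the bounds on $N_\infty$ extend to $\lambda\ge\pi/6$, or whether lightly damped grids with identical lines can need more than order $n^{2/3}$ steps. It is also open whether the count for arbitrary grids is bounded in terms of $n$ alone.

## VI. Appendix: Proofs

### A. Proof of Theorem 1

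Put $\epsilon=\sqrt{Q(r)/(g\underline a)}<\mu$. Let $\tilde x$ solve (3) from rest at $r$. Initially $|\tilde x_{kj}|\le\epsilon$. While $|\tilde x_{kj}|\le\mu$ on all lines, (5) gives $g\underline a\,\tilde x_{kj}^2\le2E\le Q(r)$. By continuity, $|\tilde x_{kj}|\le\epsilon$ for all time. If $h=0$, then $x=\tilde x$.

Otherwise assume (2), and put $w=x-\tilde x$. While $|x_{kj}|\le\mu$ on all lines, both trajectories have line angles in $[-\pi/2,\pi/2]$. Hence
$$
m_k\ddot w_k+d_k\dot w_k=\sum_j c_{kj}(t)(w_j-w_k),\qquad 0\le c_{kj}\le a_{kj}.
$$
At each generator, set $v_k=w_k+2m_k\dot w_k/d_k$. Then
$$
\dot w_k=\frac{d_k}{2m_k}(v_k-w_k),
$$
$$
\dot v_k=\Big(\frac{d_k}{2m_k}-\frac2{d_k}\sum_jc_{kj}\Big)(w_k-v_k)+\frac2{d_k}\sum_jc_{kj}(w_j-v_k).
$$
All coefficients are nonnegative by (2). Together with the load equations, this is a linear consensus system, so its variables remain in their initial range $[\min h,\max h]$. Thus $|x_{kj}|\le\operatorname{osc}h+\epsilon<\mu$, and by continuity this persists for all time.

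In both cases the line angles stay in $[-\pi/2,\pi/2]$, and the frequencies are bounded by (5). By LaSalle's principle, every limit point is an equilibrium of (3). At such a point, $gQ\le\sum a_{kj}x_{kj}f_{kj}(x_{kj})=0$. Hence the step converges. $\square$

### B. Proof of Theorem 2

We first obtain a decay rate by the multiplier method [11]. Similar functionals are used for swing equations in [12].

The quantity $\sum_k(d_kx_k+m_k\dot x_k)$ is conserved and equals zero, so convergence implies $x\to0$. Put
$$
G=\tfrac12\sum_k d_kx_k^2+\sum_k m_kx_k\dot x_k .
$$
By (3) and (4), $\dot G\le2K-gQ$.

Write $x_k=\xi_k+\bar x$ with $\sum d_k\xi_k=0$. Conservation gives $\bar x\sum d_k=-\sum m_k\dot x_k$. By (7) and (5),
$$
\begin{aligned}
G&=\tfrac12\sum d_k\xi_k^2+\sum m_k\xi_k\dot x_k-\tfrac12\bar x^2\sum d_k\\
&\le\sum d_k\xi_k^2+\sum\frac{m_k^2\dot x_k^2}{2d_k}\le\tau(Q+K)\le\frac{2\tau}gE .
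\end{aligned}
$$
Also $2\int_t^\infty K\le\tau\int_t^\infty\sum d_k\dot x_k^2=\tau E(t)$. Integrating the bound on $\dot G$ gives $\int_t^\infty Q\le3\tau E(t)/g^2$. Therefore
$$
I(t):=\int_t^\infty E\le TE(t),\qquad T=2\tau/g^2 .
$$
It follows that $I(t)\le TE(0)e^{-t/T}$. Since $E$ is nonincreasing, $TE(t+T)\le I(t)$. Thus $E(t)\le E(0)e^{1-t/T}$ for all $t\ge0$.

Let $B^2=Q(\alpha-\beta)/(ga_S)$, and let $F_S$ be the sum of $a_{kj}f_{kj}(x_{kj})$ over $k\in S$, $j\notin S$. Then
$$
|F_S|\le\min\big\{2a_S,\sqrt{a_SQ(x(t))}\big\}\le2a_S\min\{1,Be^{-t/(2T)}\}.
$$
Summing (3) over $S$ and integrating gives $\sum_{k\in S}d_kx_k(0)=\int_0^\infty F_S\,dt$. Its magnitude is at most $4Ta_S(1+\log^+B)$, which is (8). $\square$

### C. Proof of Lemma 1

If $\lambda<\pi/6$, it suffices to prove the claim for $\mathcal A_\infty$, and we set $\Theta=5\pi/6$. Choose $\eta>0$ such that
$$
\psi:=\Theta+\lambda+\eta<\pi,\qquad14\eta<\mu,
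$$
and also $5\lambda+10\eta<\Theta$ if $\lambda<\pi/6$. Put $g'=\sin\psi/\psi$ and $R_0=g'\eta/2$.

Buses in $L_i$ have damping $D_i$, and $q$ has damping $D_0$. Write $S_i=L_i\cup\dots\cup L_\ell$. Until the end of Step 3, we work up to the first time, if any, at which a corridor line angle leaves $[-\Theta,\Theta]$.

*Step 1: A static barrier.* Let $\tilde f_{kj}=f_{kj}$ on $[-\eta,\eta]$, and extend it continuously with $\tilde f_{kj}(y)/y$ constant on each remaining half-line. Then $g'\le\tilde f_{kj}(y)/y\le1$. Let $\phi$ minimize the coercive function
$$
\sum_{\text{corridor lines}}a\int_0^{\phi_{kj}}\tilde f_{kj}(y)\,dy-2\phi_u
$$
subject to $\phi_p=0$.

By stationarity, $\phi$ is the voltage of a resistor network with conductances in $[g'a,a]$ that carries current $2$ from $u$ to $p$. The maximum principle and Rayleigh monotonicity give $0\le\phi_k\le2R/g'\le\eta$. In particular, $\tilde f_{kj}(\phi_{kj})=f_{kj}(\phi_{kj})$.

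The tie contributes at most $2$ to (3) at $u$. So, by (4), $w=x-\phi$ satisfies at every load
$$
d_k\dot w_k\le\sum_{j\in S_0}c_{kj}(t)(w_j-w_k),\tag{11}
$$
where $c_{kj}=c_{jk}\in[g'a,a]$ on corridor lines and $c_{kj}=0$ otherwise.

*Step 2: Relaxation behind one layer.* Fix $i\ge1$ and numbers $b\le b'\le b+2\pi$. Suppose that $x\le b$ on $L_{i-1}$ throughout a time interval, and that $x\le b'$ on $S_i$ at its start. We claim:

- (a) $x\le b'+\eta$ on $S_i$ throughout the interval.
- (b) $x\le b+2\eta$ on $S_i$ once a time $T_i$ has elapsed.

Here $T_i$ depends on the dampings only through $D_i,\dots,D_\ell$, and it does not depend on $\alpha$ or $\beta$.

For $\zeta\ge b$, put $v=(w-\zeta)_+$ and $V=\sum_{k\in S_i}d_kv_k^2$. Since $v$ vanishes on $L_{i-1}$, (11) and connectedness give
$$
\dot V\le-2g'a\sum_{\text{lines in }S_{i-1}}v_{kj}^2\le-\kappa_iV,
$$
with $\kappa_i>0$ having the dependence just stated. Taking $\zeta=b'$ gives $V\equiv0$, and hence (a). Taking $\zeta=b$, we have $v\le2\pi$ initially and $v\le\eta$ after a fixed time, which gives (b). The symmetry $(x,\beta)\mapsto(-x,-\beta)$ gives the corresponding lower bounds.

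*Step 3: Choice of dampings.* Let $F=2\max_k\sum_ja_{kj}$. Every bus satisfies $|\dot x_k|\le F/d_k$, because the generators start from rest.

Set $D_\ell=1$ and $t_\ell=0$. For $i=\ell,\dots,1$, put $t_{i-1}=t_i+T_i$ and choose $D_{i-1}\ge\max\{D_i,Ft_{i-1}/\eta\}$. Enlarge $D_0$ so that (2) holds and $F/D_0^2\le\eta$. Up to time $t_{i-1}$, each bus of $L_0,\dots,L_{i-1}$ then moves by at most $\eta$.

Let $I_i$ be the smallest interval containing the values $x_k(0)$, $k\in L_i$. Any two buses of $L_{i-1}\cup L_i$ are at most two lines apart. So the convex hull of $I_{i-1}\cup I_i$ has length at most $4\lambda$.

We show by downward induction that, at time $t_i$, the values of $x$ on $S_i$ are within $3\eta$ of $I_i$. This is clear for $i=\ell$. On $[t_i,t_{i-1}]$, apply Step 2 with
$$
b=\max I_{i-1}+\eta,\qquad b'=\max(I_{i-1}\cup I_i)+3\eta,
$$
and symmetrically from below. Part (b) gives the claim for $i-1$. Part (a) shows that the values on $S_{i-1}$ stay within $4\eta$ of the hull in the meantime. Hence every corridor line has $|x_{kj}|\le4\lambda+8\eta$ up to time $t_0$.

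Divide $[t_0,\infty)$ into windows of length $T_1$. In each window, $x_p$ moves by at most $\eta$. Suppose a window starts with all corridor values within $4\eta$ of the current value $\xi$ of $x_p$. By Step 2, they stay within $5\eta$ of $\xi$ and end within $3\eta$ of $\xi$. The hypothesis thus holds again for the next window. Therefore
$$
|x_{kj}(t)|\le10\eta\qquad\text{for all }k,j\in S_0,\ t\ge t_0.\tag{12}
$$

These estimates give $|\delta_{kj}|\le5\lambda+10\eta$ on corridor lines. If $\lambda<\pi/6$, this is less than $\Theta$, so no exit occurs. For other $\lambda$, no exit occurs because $\beta\in\mathcal A_\Theta(\alpha)$. In both cases the estimates hold for all time.

*Step 4: A slip of the tie cannot be undone.* Define
$$
Z=\frac{\sum_{k\in S_0}(d_kx_k+m_k\dot x_k)}{\sum_{k\in S_0}d_k}-x_q-\frac{\dot x_q}{D_0}.
$$
By (3), $\dot Z$ is a negative constant times $f_{uq}(x_{uq})$. By (12), $|Z-x_{kq}|\le12\eta$ for all $k\in S_0$ and $t\ge t_0$.

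The function $f_{uq}(y)=2\cos(\beta_{uq}+y/2)\sin(y/2)$ is negative on $(\pi+2\lambda,2\pi)$. This interval has midpoint $Z_*=2\pi-\mu$ and half-length $\mu>12\eta$. So $\dot Z>0$ whenever $Z=Z_*$ and $t\ge t_0$.

A converging step has $Z\to0$, which forces $Z(t_0)\le Z_*$. Buses $p$ and $q$ each move by at most $\eta$ before $t_0$. Hence
$$
\alpha_{pq}-\beta_{pq}=x_{pq}(0)\le Z_*+14\eta<2\pi .
$$
Symmetry gives the lower bound. $\square$

### D. Proof of Theorem 5(ii)

*Step 1: The grid.* Put $\gamma=1/10$ and $\nu=1/100$. Fix an integer $\ell$ with $y_*:=4\pi/(g\ell)\le\nu\cos\lambda$. For an integer $J$ and a small $\varepsilon>0$, build the following tree.

- A load $o$ of damping $1/\varepsilon$ is joined by a line of coupling $1$ to generator $0$, which has inertia $1$ and damping $\varepsilon$.
- For $1\le j\le J$, generator $j$ has inertia $\varepsilon^j$ and damping $\gamma\varepsilon^j$. It is joined to generator $j-1$ by a path of $\ell$ lines, each of coupling $\ell\varepsilon^j$. The inner buses of this path are loads of damping $\varepsilon^{j+1}$.
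- Each generator has a pendant load of damping $1$, attached with coupling $\varepsilon^{J+1}$.

There are $J(\ell+1)+3$ buses. Let $\eta=4\pi\,2^{-J}/\sqrt g$.

We claim that, for each large $J$ and all sufficiently small $\varepsilon$, every step with $\beta\in\mathcal A_\Theta(\alpha)$ has $|x_{0o}(0)|<\eta$. This proves the theorem. Indeed, moving from the zero EP to the EP with angle $\lambda$ at $o$ and $0$ elsewhere then takes at least $\lambda/\eta\ge c\,2^J$ steps.

Suppose the claim fails, and take such steps with $|x_{0o}(0)|\ge\eta$ along a sequence $\varepsilon\to0$. Below, $J$ is fixed and all $O(\cdot)$ bounds are uniform in time.

*Step 2: A limiting motion.* The velocity $\dot x_0$ is bounded by (5). For $j\ge1$, the quantity $\ddot x_j+\gamma\dot x_j$ is bounded, and hence so is $\dot x_j$. All generator accelerations are therefore bounded. Bus $o$ and the pendant loads have velocity $O(\varepsilon)$.

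The local energy $e=\frac12\dot x_0^2+\int_0^{x_{0o}}f_{0o}$ satisfies
$$
\dot e=O(\varepsilon),\qquad e(0)\ge g\eta^2/2,\qquad e(\infty)=0 .
$$
So it equals $e_*=g\eta^2/4$ at some time $t_\varepsilon$, and $t_\varepsilon\to\infty$. Move the time origin to $t_\varepsilon$, and shift the angles so that $x_o=0$ there.

Along a subsequence, the target line angles converge, and the generator deviations converge in $C^1_{\rm loc}(\mathbb R)$ to functions $X_0,\dots,X_J$. From now on, $f$ refers to the limiting target when applied to limiting quantities. The pendant loads converge to constants. The angle limit on their lines confines each $X_j$ to an interval of length $2\Theta$. Finally, $X_0$ solves $\ddot X_0+f_{0o}(X_0)=0$ with energy $e_*$, and $gX_0^2/2\le e_*$.

*Step 3: Each path acts as a nearly linear spring.* Number the buses of path $j$ as $(0),\dots,(\ell)$, starting from generator $j-1$. Put $y_i=x_{(i-1)}-x_{(i)}$ and $F_i=f_i(y_i)$, where $f_i$ is the function in (3) for that line. Then
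$$
\varepsilon\dot x_{(i)}=\ell(F_i-F_{i+1})\quad(0<i<\ell),\qquad\ddot x_j+\gamma\dot x_j=\ell F_\ell+O(\varepsilon).
$$
The bounded function $U=\sum_i\int_0^{y_i}f_i$ satisfies
$$
\dot U=O(1)-\frac\ell\varepsilon\sum_{0<i<\ell}(F_i-F_{i+1})^2 .
$$
So $F_i-F_{i+1}\to0$ in $L^2_{\rm loc}$, and almost everywhere along a further subsequence.

At almost every time, any limit point of $(y_i)$ therefore has a common value $F=f_i(y_i)$, and its sum is $Y:=X_{j-1}-X_j$. By (4), all $y_i$ have the sign of $F$, and
$$
|F|\le|y_i|\le|F|/g,\qquad g|Y|\le\ell|F|\le|Y|.\tag{13}
$$

We have $|Y|\le4\pi$ at all times. Otherwise $Y$ would stay away from zero with a fixed sign, because its range has length at most $4\Theta<4\pi$. By (13) and Fatou's lemma, $\dot X_j+\gamma X_j$ would then be unbounded, which is false.

Thus $|y_i|\le y_*$ in (13). On $[-y_*,y_*]$, we have $|f_i'(y)/f_i'(0)-1|\le\nu$. Hence the equation $Y=\sum_if_i^{-1}(F)$ determines $\ell F=\Phi_j(Y)$ uniquely for $|Y|\le4\pi$. The derivative $\Phi_j'$ is the harmonic mean of the numbers $f_i'(y_i)$. Let $\kappa_j\in[1/\sqrt2,1]$ be the harmonic mean of the numbers $f_i'(0)$. Dominated convergence gives
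$$
\ddot X_j+\gamma\dot X_j=\Phi_j(X_{j-1}-X_j),\qquad|\Phi_j'/\kappa_j-1|\le\nu .\tag{14}
$$

*Step 4: Periodicity.* For large $J$, the function $X_0$ is a small pendulum oscillation, with some period $2\pi/\omega$. Suppose $X_{j-1}$ has this period. Then $w=X_j(\cdot+2\pi/\omega)-X_j$ is bounded on $\mathbb R$, and (14) gives
$$
|\ddot w+\gamma\dot w+\kappa_jw|\le\nu|w| .
$$
The impulse response of the operator on the left has $L^1$ norm at most $2/\big(\gamma\sqrt{\kappa_j-\gamma^2/4}\big)<24$. So $\|w\|_\infty\le24\nu\|w\|_\infty$, and $w=0$. By induction, every $X_j$ has period $2\pi/\omega$.

*Step 5: Amplification.* Let $A_j$ be the root mean square of the first harmonic of $X_j$. Let $H_j$ be that of the sum of its harmonics of order at least two.

As $e_*\to0$, we have $\omega^2-\cos\beta_{0o}\to0$, and over one period $X_0/\sqrt{e_*}$ approaches a sinusoid of root mean square $(\cos\beta_{0o})^{-1/2}\ge1$. Both limits are uniform for $|\beta_{0o}|\le\lambda$. So, for large $J$,
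$$
0.7\le\omega^2\le1.004,\qquad A_0\ge\sqrt{e_*}/2,\qquad H_0\le A_0 .
$$

Rewrite (14) as
$$
(\ddot X_j+\gamma\dot X_j)/\kappa_j+X_j=X_{j-1}+b,
$$
where $b=\Phi_j(Y)/\kappa_j-Y$ is a $\nu$-Lipschitz function of $Y$. The standard deviation of $b$ over a period is at most
$$
\sigma=\nu(A_{j-1}+H_{j-1}+A_j+H_j).
$$
The left side multiplies harmonic $r$ by $1-r^2\omega^2/\kappa_j+\mathrm i\,r\gamma\omega/\kappa_j$. We have $\omega^2/\kappa_j\in[0.7,1.42]$ and $\gamma\omega/\kappa_j\le0.15$. The modulus of the multiplier is therefore at most $0.45$ for $r=1$, and at least $1.8$ for $r\ge2$. Hence
$$
0.45A_j\ge A_{j-1}-\sigma,\qquad1.8H_j\le H_{j-1}+\sigma .
$$

Assume $H_{j-1}\le A_{j-1}$. These inequalities give
$$
H_j\le0.6A_{j-1}+0.01A_j,\qquad0.46A_j\ge0.98A_{j-1}-0.01H_j .
$$
It follows that $A_j\ge2A_{j-1}$ and $H_j\le A_j$. By induction,
$$
A_J\ge2^J\sqrt{e_*}/2=\pi .
$$
But $X_J$ lies in an interval of length $2\Theta$, so $A_J\le\Theta<\pi$. This contradiction proves the claim. $\square$
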